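# Safety Stock in Battery-Swapping Networks: A Square-Root-Log Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single battery-swapping station facing demand $\lambda$ needs a safety stock of order $\sqrt\lambda$. We ask how much an optimally designed freeway network needs. We use the range rule and inventory formula of Mak, Rong, and Shen (2013), with continuously distributed trip ends, uncapacitated stations that may be placed anywhere, and stops planned in advance for each trip. On every finite network, under a mild continuity condition on demand, the minimum cost is $\lambda K+(zA/4+o(1))\sqrt\lambda\log_2\lambda$. Here $z$ is the safety factor, and $K$ and $A$ are explicit integrals of demand. One nested family of layouts, built like the marks on a ruler and without origin-destination data, attains this cost. If $A>0$, every design that attains it has safety stocks with the Zipf exponent, whereas using stations of comparable size wastes at least order $\lambda^{2/3}$. For a ring road with uniform traffic, the remainder is $O(\sqrt\lambda)$ if the circumference is a rational multiple of the range. For other circumferences the $o(1)$ term can vanish arbitrarily slowly.

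*Key words:* electric vehicles; battery swapping; risk pooling; facility location; asymptotic analysis

## 1. Introduction

A swapping station must hold enough spare batteries to cover random arrivals during the recharge time. This safety stock grows like the square root of demand, which favors a few large stations. Limited driving range pulls the other way. A trip that is just short enough to be made with two swaps needs stations at almost exactly the right places. Otherwise it makes a third swap and ties up another battery.

Mak et al. (2013) put both effects into one location model and solved it numerically. We ask what their interaction does to the square-root law. *How fast does the safety stock of the best network grow with demand, and what does that network look like?*

With $N$ stations of similar size, safety stock is of order $\sqrt{\lambda N}$ and extra swaps cost order $\lambda/N$. This suggests an answer of order $\lambda^{2/3}$. A hierarchy does much better. Place stations like the marks on a ruler, and send each driver to the tallest mark that avoids an extra swap. Each level then has twice as many stations as the one above it, and each of them has a quarter of the demand. Under a square-root cost, *every level costs the same*. The total is of order $\sqrt\lambda\log\lambda$.

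We prove that this is optimal, including the constant, in the continuous and uncapacitated model of §3. The result holds on every finite network, although the obvious construction fails on most of them. A trip with several swaps needs the rulers on successive roads to line up, and cycles can make exact alignment impossible. We show that misalignment never changes the leading constant, but that it can slow convergence arbitrarily.

In §2 we review related work, and in §3 we set up the model. We derive the cost law in §4 and its planning implications in §5, and we conclude in §6. Proofs are in the appendix.

## 2. Literature Review

Eppen (1979) quantifies the benefit of pooling inventory. Shen et al. (2003) and Atamtürk et al. (2012) solve location models with square-root inventory costs. Kuby and Lim (2005) locate refueling stations for range-limited trips, and Mak et al. (2013) join the two streams. These location papers provide formulations and algorithms for finite instances.

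Later work on swapping treats adoption (Avci et al. 2015), urban swapping and charging systems (Qi et al. 2023, Ai et al. 2025), and freight networks (Xu et al. 2026). The closest asymptotic result is that of Sloothaak et al. (2021). For a given set of stations, they show that dynamic load balancing achieves complete pooling under square-root provisioning. In our problem, routing is static, and the number and positions of stations change with demand. We know of no earlier result that determines even the order of the optimal safety stock in this setting.

Recursive bisection is known to be optimal in two related problems. Hsu et al. (2014) give conditions under which each smaller city on a line lies midway between two larger ones, and Hsu (2012) derives power laws from such hierarchies. Their hierarchies come from goods with different scale economies, whereas we have one good. Vaishampayan (2017) shows that bisection minimizes the Shannon entropy of a partition of a triangle into rectangles. Our single-segment problem has the same geometry and the same reduction to recursive splitting. His objective, however, stays bounded and involves no network.

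Our alignment lemma is a finite form of the Rokhlin lemma (see Ornstein and Weiss 1980), proved with the min-hash device of Broder (1997). Tangent bounds on the square root are standard and also appear in Mak et al. (2013).

## 3. Problem Description and Notation

Throughout, $\log$ has base 2. The letters $c$ and $C$ denote positive constants that depend on neither $\lambda$ nor the design.

### 3.1. Freeway Network

The network $G$ is a finite graph whose edges are segments of arbitrary positive lengths. Let $P$ be a finite set of simple directed paths between vertices, and let $p(y)$ be the point at distance $y$ along $p\in P$. A *trip* $(p,o,d)$ follows $p$ from $p(o)$ to $p(d)$, where $o<d$.

Mak et al. require a swap on every subpath longer than half the battery range. We take this distance as the unit of length. A list of stops is therefore feasible if it divides the trip into legs of length at most 1. The least number of stops and the *slack* of a trip are
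$$k=\lceil d-o\rceil-1,\qquad s=k+1-(d-o)\in[0,1).$$
A trip is *lean* if it makes exactly $k$ stops. Its $i$th stop must then lie in the *window*
$$W_i=[o+i-s,\;o+i].$$
Conversely, the stops $y,y+1,\dots,y+k-1$ are feasible for every $y\in W_1$. We fix an integer $\bar k\ge1$ that bounds all path lengths.

### 3.2. Demand Model

Trips arrive as a Poisson process with intensity $\lambda\phi_p(o,d)\,do\,dd$ per unit time. We extend $\phi_p$ by zero to $\mathbb R^2$. The *mass* of a set of trips is its integral under $\phi$.

**Assumption 1.** *Each $\phi_p$ is nonnegative, bounded, and Borel. For each integer $n\ge2$, it is continuous at $(o,o+n)$ for almost every $o$.*

Let $K=\sum_p\iint k\,\phi_p\,do\,dd$, so that $\lambda K$ is the rate of unavoidable swaps. Define
$$\rho(x)=\sum_{p,y:\;p(y)=x}\ \sum_{i,i'\ge1}\phi_p(y-i,\,y+i'),\qquad A=\int_G\sqrt{\rho(x)}\,dx. \tag{1}$$
Thus $\rho(x)$ is the density of zero-slack trips that must swap at $x$ to be lean.

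For $0<\delta\le1$, define $\rho_\delta^+$ and $\rho_\delta^-$ by replacing each term of $\rho$ by the supremum or infimum of $\phi_p$ over the open square of half-side $\delta$ around its argument. Put $A^\pm(\delta)=\int_G(\rho_\delta^\pm)^{1/2}$. Assumption 1 and bounded convergence give $A^\pm(\delta)\to A$ as $\delta\to0$.

### 3.3. Swapping Station Operations

A *design* is a finite set $J\subset G$ of stations, together with a measurable rule that gives each trip a feasible list of stops in $J$. The rule may be randomized, but it does not react to inventory levels. Let $\lambda m_j$ be the arrival rate at station $j$. With the recharge time as the unit of time, Equation (2) of Mak et al. requires
$$I_j=\lambda m_j+z\sqrt{\lambda m_j}$$
batteries, where $z=\Phi^{-1}(\alpha)>0$ for a service level $\alpha\in(1/2,1)$.

A battery costs 1 and a station costs $f\ge0$. Write $S=\sum_j\sqrt{m_j}$ and $X=\sum_jm_j-K$. Note that $X$ is at least the mass of trips that are not lean. The total cost is
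$$Z=\lambda K+\lambda X+z\sqrt\lambda\,S+f|J|. \tag{2}$$
Let $Z^*(\lambda)$ be its infimum over all designs.

This model differs from the cost-concerned model of Mak et al. in the following ways.

- Trip ends and candidate sites form a continuum.
- There are no grid limits on station size.
- Trips that share a subpath need not share a station on it. This is the effect of giving each flow its own copy of a subpath, as in their footnote 2. We price the shared rule in §5.2.
- Demand is known until §5.3, where we restore their uncertainty model.

## 4. Cost of an Optimal Network

Our main result is the following.

**Proposition 1.** *Fix $G,P,z,f$, and a demand $\phi$ satisfying Assumption 1. As $\lambda\to\infty$,*
$$Z^*(\lambda)=\lambda K+\Big(\frac{zA}{4}+o(1)\Big)\sqrt\lambda\,\log\lambda. \tag{3}$$
*One family of designs, depending only on $G$, $P$, and $\lambda$, attains (3) for all such $\phi,z,f$. Its station sets have size $O(\sqrt\lambda)$ and are nested in $\lambda$.*

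*The same holds if $I_j$ is replaced by the exact requirement $\min\{I\in\mathbb Z:\Pr(\mathrm{Poisson}(\lambda m_j)<I)\ge\alpha\}$.*

The fixed cost $f$ does not appear in (3). Demand enters the second term only through trips with almost no slack. We obtain the lower bound in §4.1 and the matching design in §4.2.

### 4.1. Lower Bound

First consider one open segment of length $\ell$. Give its subintervals $W=[u,v]$, which we also call windows, the area measure $du\,dv$.

An *allocation* consists of finitely many distinct points $x_1,x_2,\dots$ and measurable fractions $\sigma_0(W),\sigma_1(W),\dots\ge0$ that sum to 1. For $j\ge1$, we require $\sigma_j(W)=0$ unless $x_j\in W$. The fraction $\sigma_0$ is unserved and pays a penalty $M>0$. With $a_j=\iint\sigma_j$, the cost is
$$V=Ma_0+\sum_{j\ge1}\sqrt{a_j}.$$

**Lemma 1.** *Every allocation satisfies $V\ge\frac\ell2\log(\kappa M\ell)$, where $\kappa=e\ln2$.*

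The bound is attained when $M\ell=2^n/\ln2$. Bisect the segment for $n$ rounds and send each window to the earliest point that it contains. Each round costs $\ell/2$, and the unserved area is $\ell^22^{-n-1}$.

Applying Lemma 1 on short pieces of every edge gives the next result. The case $J_2=J$ yields the lower bound in (3), and the general case is needed in §5.1.

**Lemma 2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every design, every partition $J=J_1\cup J_2\cup J_3$, and every $M>0$,*
$$\sum_{j\in J_2}\sqrt{m_j}+M\Big(X+\sum_{j\in J_3}m_j\Big)\ \ge\ \frac{A-\varepsilon}{2}\,\log^+\frac{M}{|J_1|+1}-C_\varepsilon .$$

### 4.2. The Ruler Design

Lemma 2 treats the windows of a trip separately. A design cannot do so, because two stations that are even slightly more than one unit apart cannot be used in succession. We therefore look for a coordinate that repeats *exactly* after one unit of travel on every path, outside a small set.

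**Lemma 3.** *Let $\Theta\subset\mathbb R$ be finite and let $\varepsilon>0$. There are an even function $\psi:\mathbb R\to\mathbb R$ and finitely many disjoint open "good" intervals in $(0,1)$, of total length at least $1-\varepsilon$, such that:*

*(i) finitely many points divide any bounded interval into pieces on which $\psi(y)=\pm y+\text{constant}$;*

*(ii) $\psi(y+\theta)=\psi(y)$ for all $\theta\in\Theta$ and all $y$ in a good interval.*

*If $\Theta\subset\mathbb Q$, one may take $\varepsilon=0$.*

Orient the edges. For $x$ inside an edge, let $\chi(x)$ be its distance along that edge from the tail. On an edge $e$ of a path $p$ we have $\chi(p(y))=|y-y_{pe}|$, where $p(y_{pe})$ is the tail. Apply Lemma 3 to the set $\Theta$ of all numbers $i-y_{pe}$ with $i=0,\dots,\bar k$, and call $\psi(\chi(x))$ the *phase* of $x$.

Finitely many points, including the vertices, divide $G$ into open *pieces* on which the phase has slope $\pm1$. Delete finitely many points from the good intervals so that, for good $y$ and integer $i$, the point $p(y+i)$ lies in a piece whenever it is defined. By (ii) and evenness, *all these points have the same phase $\psi(y)$*. Let $N_\varepsilon$ be the total number of pieces and good intervals.

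The *level* of a point in a piece is the least $m\ge0$ for which its phase lies in $2^{-m}\mathbb Z$. We also use a plain grid $\Gamma_m$, consisting of the vertices and the points with $\chi(x)\in2^{-m}\mathbb Z$.

**Algorithm 1** (depth $n\ge2$, tolerance $\varepsilon$)

1. Open stations on $\Gamma_n$ and at all points of level at most $n$. Trips with $k=0$ do not stop.
2. Suppose $W_1$ lies in an integer translate of a good interval and contains a point of level at most $n$. Take a point $y\in W_1$ of lowest level, and stop at $y,y+1,\dots,y+k-1$.
3. For any other trip, let $m$ be the least integer in $[1,n]$ with $\bar k2^{-m}\le s$, or let $m=n$ if there is none. While the destination is more than one unit away, drive to the farthest point of $\Gamma_m$ within one unit along the path.

**Lemma 4.** *Algorithm 1 gives $|J|\le C2^n+N_\varepsilon$, $X\le C\|\phi\|_\infty2^{-n}$, and*
$$S\le\frac12\sum_{m=1}^nA^+(2^{1-m})+C\|\phi\|_\infty^{1/2}\big(n\sqrt\varepsilon+N_\varepsilon\big),$$
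*where $C$ depends only on $G$ and $P$.*

The upper bound in (3) follows by taking $n=\lceil\frac12\log\lambda\rceil$ and letting $\varepsilon$ decrease slowly.

### 4.3. Accuracy of the Expansion

The slow limit in $\varepsilon$ reflects a real obstruction. Consider a one-way ring of circumference $L\in[8,9]$. Trips have unit density over all origins and all lengths in $(2.5,3.5)$. To fit §3, take four equally spaced vertices and four paths of three edges, and assign each trip to the path whose first edge contains its origin. Then $\rho=2$ and $A=\sqrt2L$. Define
$$R_L(\lambda)=Z^*(\lambda)-\lambda K-\tfrac14zA\sqrt\lambda\log\lambda .$$

**Proposition 2.** *(a) If $L$ is rational, then $|R_L(\lambda)|=O(\sqrt\lambda)$.*

*(b) For every positive function $g(\lambda)\to0$, there is a residual, hence dense, set of $L\in(8,9)$ for which $R_L(\lambda)\ge g(\lambda)\sqrt\lambda\log\lambda$ for arbitrarily large $\lambda$.*

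Thus no rate of convergence in (3) is valid for all networks. The proof shows that a nearly optimal design must send most trips to the largest station in each of their windows. If $L$ is slightly larger than a simple fraction, these choices cannot be consistent around the ring.

## 5. Planning Implications

### 5.1. Station Sizes

A hierarchy of sizes is necessary as well as sufficient.

**Proposition 3.** *Let Assumption 1 hold with $A>0$, and take any family of designs that attains (3). For each $\gamma\in(0,1)$, there are $\lambda^{\gamma/2+o(1)}$ stations with $m_j\ge\lambda^{-\gamma}$. They hold a fraction $\gamma+o(1)$ of the total safety stock.*

Hence the station of rank $n=\lfloor\lambda^\beta\rfloor$, for fixed $0<\beta<1/2$, has safety stock $\sqrt\lambda\,n^{-1+o(1)}$. This is Zipf's law at the level of exponents. It holds even when traffic is uniform.

### 5.2. Cost of Simpler Designs

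**Proposition 4.** *Let Assumption 1 hold with $A>0$.*

*(a) If all station loads are within a fixed factor of one another, then $Z\ge\lambda K+c\lambda^{2/3}$.*

*(b) If each unit-length subpath has a designated station at which all trips containing that subpath stop, then $Z\ge\lambda K+c\lambda$.*

The rule in (b) is the continuous form of constraints (5) and (6) of Mak et al. In our setting, it wastes a fixed share of all batteries, however many stations are built.

### 5.3. Demand Ambiguity

Now let $\phi=\sum_l\xi_l\phi^l$ be a finite sum in which each $\phi^l$ satisfies Assumption 1. The law of $\xi$ belongs to a nonempty family $\mathbb F$ of distributions on a bounded nonnegative box, all with mean $\mu$. Stations and stops are chosen before $\xi$ is observed, and batteries afterward. Write $K(\xi)$ and $A(\xi)$ for the constants of §3.2.

**Proposition 5.** *In this setting, the optimal worst-case expected cost is*
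$$\lambda K(\mu)+\Big(\frac z4\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}[A(\xi)]+o(1)\Big)\sqrt\lambda\log\lambda ,$$
*and the designs of Proposition 1 attain it.*

The same designs attain (3) for each realization of $\xi$. To this order, a planner who knows only the scale of demand does as well as one who observes demand before building.

## 6. Conclusion

Limited range adds a logarithm to the square-root law. The best networks spread their safety stock evenly over a hierarchy of station sizes. They can be laid out without origin-destination data and expanded without moving a station, although stop plans may change.

These conclusions are asymptotic. The ruler design uses spacings down to order $\lambda^{-1/2}$, so a fixed set of freeway exits would cut off the bottom of the hierarchy. Grid limits would cut off its top. We have not analyzed either effect. It also remains open which irrational circumferences give an $O(\sqrt\lambda)$ remainder.

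## Appendix. Proofs

### Proof of Lemma 1

Discard points with $a_j=0$. Put $\eta_j=\sqrt{a_j}$, and define prices $r_j=1/(2\eta_j)$ and $r_0=M$. Then
$$V=\sum_{j\ge1}\frac{\eta_j}2+\iint\sum_{j\ge0}r_j\sigma_j .$$
*Rank* the points with $r_j<M$ by increasing price, breaking ties arbitrarily. The *top* of a window is the first ranked point that it contains. The cheapest price available to a window is that of its top, or $M$ if it has none. Let $D\ge0$ be the integral of $\sum_jr_j\sigma_j$ minus this cheapest price.

Insert the ranked points in order. Point $j$ splits an interval of some length $\ell_j$ in proportions $\pi_j$ and $1-\pi_j$. The windows with top $j$ form a rectangle $Q_j$ of area $\beta_j^2$, where $\beta_j=\ell_j\sqrt{\pi_j(1-\pi_j)}$. If the final intervals have lengths $g_i$, the windows without a top have area $\sum_ig_i^2/2$.

Now $\eta/2+\beta^2/(2\eta)=\beta+(\eta-\beta)^2/(2\eta)$. Summing over ranked $j$ gives
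$$V\ge D+\sum_j\Big[\beta_j+\frac{(\eta_j-\beta_j)^2}{2\eta_j}\Big]+\frac M2\sum_ig_i^2. \tag{4}$$

Let $H$ be the binary entropy in bits. Topsøe (2001) proves that
$$H(\pi)\le(4\pi(1-\pi))^{1/\ln4}. \tag{5}$$
Because $1/\ln4>1/2$, this gives $\beta_j\ge\ell_jH(\pi_j)/2$. The entropies telescope:
$$\sum_j\ell_jH(\pi_j)=\ell\log\ell-\sum_ig_i\log g_i.$$
Also $Mg_i\ge\log(\kappa Mg_i)$, because $e^t\ge et$. Substituting into (4),
$$\Delta:=V-\frac\ell2\log(\kappa M\ell)\ \ge\ D+\sum_j\frac{(\eta_j-\beta_j)^2}{2\eta_j}+\sum_j\Big[\beta_j-\frac{\ell_j}2H(\pi_j)\Big]. \tag{6}$$
Every term on the right is nonnegative. ∎

### Proof of Lemma 2

Choose $\delta$ with $A^-(\delta)\ge A-\varepsilon$. Cut the edges into finitely many open cells $B$ of length at most $\delta$, and let $\rho_B=\sup_B\rho^-_\delta$. Then $\sum_B|B|\sqrt{\rho_B}\ge A-\varepsilon$. We ignore cells with $\rho_B=0$.

Let $W\subset B$ have coordinates $[u,v]$ on a path $p$. For $i,i'\ge1$, it is the $i$th window of the trip $(p,v-i,u+i')$, if that trip exists. This change of variables preserves area. The total density of windows at $W$ is therefore
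$$\sum_p\sum_{i,i'\ge1}\phi_p(v-i,\,u+i'), \tag{7}$$
where $p$ runs over the paths through $W$. This is at least $\rho_B$.

For $j\in J_2$, let $\sigma_j(W)$ be the fraction of (7) that is lean and makes the corresponding stop at $j$. Let $\sigma_0(W)$ be the remaining fraction. The points of $J_1$ cut $B$ into at most $|J_1|+1$ segments, and $\sigma$ is an allocation on each of them. A stop lies in at most one window of its trip, and a trip has at most $\bar k$ windows. Hence
$$\rho_Ba_j\le m_j,\qquad \sum_{\text{all segments}}\rho_Ba_0\le\bar k\Big(X+\sum_{j\in J_3}m_j\Big).$$

Apply Lemma 1 to each segment with penalty $M_B=M\sqrt{\rho_B}/\bar k$, multiply by $\sqrt{\rho_B}$, and add. By convexity of $t\log t$, the left side of Lemma 2 is at least
$$\sum_B\frac{|B|\sqrt{\rho_B}}2\,\log\frac{\kappa M_B|B|}{|J_1|+1}.$$
This proves the claim when $M\ge|J_1|+1$. Otherwise the claim is trivial. ∎

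### Proof of Lemma 3

If $\Theta\subset q^{-1}\mathbb Z$ for an integer $q$, take $\psi(y)=\operatorname{dist}(y,q^{-1}\mathbb Z)$.

In general, $\Theta$ generates a free abelian group of finite rank. Choose $\tau>0$ with $\tau|\Theta|<\varepsilon$. A large centered box $F$ in a basis of this group satisfies $F=-F$ and $|F\triangle(F+\theta)|\le\tau|F|$ for all $\theta\in\Theta$.

Give the bins $[ih,(i+1)h)$, $i\ge0$, independent uniform labels. Let $\psi(y)$ be the member of $\{|y+\omega|:\omega\in F\}$ whose bin has the lowest label, taking the smallest member in a tie. This function is even. The selected $\omega$, or the sign of $y+\omega$, can change only where some $|y+\omega|$ lies in $h\mathbb Z$ or two of these numbers coincide. This proves (i).

Fix $\theta\in\Theta$. For all but finitely many $y$, the numbers $|y+\omega|$ with $\omega\in F\cup(F+\theta)$ are distinct, so they occupy distinct bins for small $h$. In that case $\psi(y+\theta)=\psi(y)$ whenever their lowest label belongs to some $\omega\in F\cap(F+\theta)$. This has probability at least $1-\tau$.

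By Fubini's theorem and the reverse Fatou lemma, the expected measure of the set of $y\in(0,1)$ at which some equality fails has upper limit at most $\tau|\Theta|$ as $h\to0$. So some $h$ and some labels make this measure less than $\varepsilon$. By (i), the complement of this set in $(0,1)$ is a finite union of intervals and points. ∎

### Proof of Lemma 4

We have $|\Gamma_m|\le C2^m$, and a piece of length $g$ has at most $2^ng+1$ points of level at most $n$. This bounds $|J|$. By homogeneity, assume $\|\phi\|_\infty=1$. Because the square root is subadditive, we may bound separately the contributions to $S$ from step 2 and from each grid in step 3.

*Trips in step 2.* The windows of such a trip carry identical phases, and each lies in one piece. So each stop $x$ has the lowest level, say $m$, in its window. The window extends less than $2^{-m}$ on either side of $x$. For $m\ge1$, it would otherwise contain a point of lower level. For $m=0$, this follows from $s<1$. By (7), the load on $x$ is at most $4^{-m}\rho^+_{2^{-m}}(x)$.

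Level 0 contributes at most $CN_\varepsilon$. For $m\ge1$, the points of level $m$ in a piece are $2^{1-m}$ apart. For all but two of them, the interval $U_x=(x-2^{-m},x+2^{-m})$ lies in the piece, and then
$$2^{-m}\sqrt{\rho^+_{2^{-m}}(x)}\le\frac12\int_{U_x}\sqrt{\rho^+_{2^{1-m}}}\,.$$
These intervals are disjoint. Hence level $m$ contributes at most $\frac12A^+(2^{1-m})+CN_\varepsilon2^{-m}$.

*Trips in step 3.* Every leg but the last has length at least $1-2^{-m}\ge1/2$, so there are at most $2\bar k$ stops. If $\bar k2^{-m}\le s$, the distance left after $k$ stops is at most $k+1-s-k(1-2^{-m})\le1$, and the trip is lean. Thus only trips with $s<\bar k2^{-n}$ make extra stops, and $X\le C2^{-n}$.

Let $t_m$ be the mass of trips that use $\Gamma_m$. They have $s<\bar k2^{1-m}$, so $t_m\le C2^{-m}$. If $m<n$, they also have $s>2^{-n}$. Their first window then cannot lie in a translate of a good interval, since it would contain a point of level at most $n$. For a given $s$, this confines $o$ modulo 1 to a set of measure at most $\varepsilon+N_\varepsilon s$. Therefore
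$$t_m\le C2^{-m}(\varepsilon+N_\varepsilon2^{-m})\qquad(m<n).$$
By the Cauchy–Schwarz inequality, grid $m$ contributes at most $(2\bar k\,t_m|\Gamma_m|)^{1/2}$. The sum over $m\le n$ is at most $C(n\sqrt\varepsilon+\sqrt{N_\varepsilon}+1)$. ∎

### Proof of Proposition 1

By (2), $Z-\lambda K\ge z\sqrt\lambda\,(S+MX)$ with $M=\sqrt\lambda/z$. Lemma 2 with $J_2=J$ gives the lower bound.

For the upper bound, fix one construction from Lemma 3 for each $\varepsilon$. Choose $\varepsilon_n\to0$ so slowly that $N_{\varepsilon_n}=o(n)$. This choice depends only on $G$ and $P$. With $n=\lceil\frac12\log\lambda\rceil$, Lemma 4 gives $S\le(A/2+o(1))n$ and $\lambda X=O(\sqrt\lambda)$. Keep open, possibly unused, all stations of smaller depths. The station sets are then nested and have size $O(2^n)=O(\sqrt\lambda)$. Substituting into (2) proves (3).

Finally, let $I(x)$ be the exact requirement at load $x$. Bohman (1963) shows that $\Pr(\mathrm{Poisson}(x)\le i)\le\Phi((i+1-x)/\sqrt x)$ for $x>0$ and integers $i\ge0$. Hence $I(x)\ge x+z\sqrt x$, and the lower bound persists. The Berry–Esseen theorem for large $x$, and monotonicity for bounded $x$, give $I(x)\le x+z\sqrt x+C$. So the cost of our design rises by at most $C|J|=O(\sqrt\lambda)$. ∎

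### Proof of Proposition 2

We first prove a stability version of Lemma 1, using the notation of its proof. Call a window *settled* if it has a top $j$, $\sigma_j>3/4$, and $x_j$ is more than $1/M$ from both of its ends. Let $\nu$ be the measure $du\,dv/(v-u)$.

**Lemma 5.** *If $M\ge4$, the unsettled windows of length at least $M^{-1/2}$ have $\nu$-measure at most $C(\Delta+\sqrt{\Delta V}+VM^{-1/4})$, where $C$ is absolute.*

*Proof.* On a line, the intervals of length at most $t$ through a fixed point have area $t^2/2$ and $\nu$-measure $t$. The density of $\nu$ decreases with length. So any set $E$ of windows through a common point, with area $|E|$, satisfies
$$\nu(E)\le\sqrt{2|E|}. \tag{8}$$

By (4), the windows without a top have area at most $V/M$. Those of length at least $M^{-1/2}$ thus have $\nu$-measure at most $VM^{-1/2}$. All other relevant windows lie in rectangles $Q_j$ with $\ell_j\ge M^{-1/2}$, and we consider only such $j$. Note that $M\ge2/\ell_j$. Call $j$ *regular* if

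1. $\pi_j\in[0.4,0.6]$;
2. $\eta_j\ge0.45\ell_j$;
3. every other point $i$ inside the interval split by $j$ has $\eta_i\le0.4\ell_j$.

We charge each irregular $j$ to a term of (6).

- If condition 1 fails, (5) gives $\beta_j-\ell_jH(\pi_j)/2\ge c\beta_j$.
- If condition 1 holds and 2 fails, then $\beta_j\ge0.48\ell_j$, so $(\eta_j-\beta_j)^2/(2\eta_j)\ge\ell_j/1000$.
- If condition 1 holds and 3 fails, the offending point has price below $1.25/\ell_j<M$, so it is ranked. Let $i$ be the first ranked point in the same one of the two subintervals created by $j$. Then $\eta_i>0.4\ell_j$ and $\beta_i\le0.3\ell_j$, so $(\eta_i-\beta_i)^2/(2\eta_i)\ge\ell_j/80$. Each $i$ arises in this way from at most one $j$.

Hence $\sum_{\text{irregular}}\beta_j\le C\Delta$. By (8), the irregular rectangles have total $\nu$-measure at most $C\Delta$.

For the regular points, (4) gives $\sum\ell_j\le CV$. Let $E_j$ be the part of $Q_j$ on which $\sigma_j\le3/4$. Point $j$ has price at most $1/(0.9\ell_j)$, and every alternative on $Q_j$ has price at least $1.25/\ell_j$. Thus $D\ge\sum|E_j|/(32\ell_j)$. By (8) and the Cauchy–Schwarz inequality,
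$$\sum\nu(E_j)\le\Big(2\sum|E_j|/\ell_j\Big)^{1/2}\Big(\sum\ell_j\Big)^{1/2}\le C\sqrt{\Delta V}.$$
Finally, the windows in $Q_j$ with an end within $1/M$ of $x_j$ have area at most $\ell_j/M$. Their $\nu$-measure is at most $\sqrt2\,\ell_jM^{-1/4}$, and these bounds sum to at most $CVM^{-1/4}$. ∎

*Part (a).* Cut the ring into 18 equal open arcs, each of length at most $1/2$. Every arc $W$ shorter than $1/2$ is the first window of one trip with $k=2$ and the second window of another. Let $\sigma_j(W)$ be the average, over these two trips, of the probability of being lean and making that stop at $j$. This defines an allocation on each of the 18 arcs, with $m_j\ge2a_j$ and $X\ge\sum a_0$.

Take $M=\sqrt{\lambda/2}/z$, and let $\Delta$ now denote the sum of the 18 quantities in (6). Since $Z-\lambda K\ge z\sqrt{2\lambda}\sum V$, every design satisfies
$$Z-\lambda K-\tfrac14zA\sqrt\lambda\log\lambda\ \ge\ z\sqrt{2\lambda}\,(\Delta-C), \tag{9}$$
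where $C$ depends only on $z$. In particular, $R_L(\lambda)\ge-C\sqrt\lambda$.

For $\delta\le1/4$, we have $\rho_\delta^+=2$ outside a set of measure $O(\delta)$. So $A^+(\delta)\le A+C\delta$. If $L$ is rational, then $\Theta\subset\mathbb Q$, and Lemma 4 with $\varepsilon=0$ gives $S\le An/2+C$. Taking $n=\lceil\frac12\log\lambda\rceil$ yields $R_L(\lambda)\le C\sqrt\lambda$.

*Part (b).* Suppose that positive integers $n_1,n_2$ satisfy
$$0<\theta:=n_2L-n_1\le1/M. \tag{10}$$
We claim that every design has $\Delta>(c/n_1)^2\log M$, where $c$ is a small absolute constant, once $M$ exceeds a threshold depending only on $n_1$.

Suppose not. Then each of the 18 allocations has $V\le C\log M$. The arcs with length in $[M^{-1/2},1/2)$ have total $\nu$-measure $L\ln(\sqrt M/2)$, which exceeds $\log M$ for large $M$. Those that contain a cut point have measure at most 9, and we count them as unsettled. By Lemma 5, the unsettled arcs in this length range have measure at most $C(c/n_1)\log M+C$. The measure $\nu$ is rotation invariant. For small $c$ and large $M$, a union bound therefore gives an arc $W$ such that $W,W+1,\dots,W+n_1$ are all settled.

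Lift the ring to $\mathbb R$, and let $y_i$ be the top of $W+i$. Consider the trip with windows $W+i$ and $W+i+1$. With probability above $1/2$, it is lean and stops at $y_i$. The same holds for $y_{i+1}$. These two events intersect, so $y_{i+1}-y_i\le1$. Hence $y_{n_1}-y_0\le n_1$.

On the ring, $W+n_1$ is the arc $W-\theta$, whose top is $y_{n_1}-n_2L$. The arcs $W$ and $W-\theta$ are both settled and $\theta\le1/M$, so each contains the top of the other. Neither contains a cut point, so they use the same ranking, and their tops coincide. Thus $y_{n_1}-y_0=n_2L>n_1$. This contradiction proves the claim.

By (9), condition (10) therefore implies
$$R_L(\lambda)\ge c\,z\,n_1^{-2}\sqrt\lambda\log\lambda\qquad\text{for }\lambda\ge\lambda_0(n_1,z).$$
Let $U_i$ be the interior of the set of $L\in(8,9)$ such that $R_L(\lambda)\ge g(\lambda)\sqrt\lambda\log\lambda$ for some $\lambda\ge i$. Given a rational $n_1/n_2\in(8,9)$, choose $\lambda\ge\max(i,\lambda_0)$ with $g(\lambda)\le czn_1^{-2}$. By (10), $U_i$ contains an open interval with left end $n_1/n_2$. So each $U_i$ is open and dense. The set $\bigcap_iU_i$ is residual, and it is dense by Baire's theorem. ∎

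### Proof of Proposition 3

By (2) and (3), $S\le(A/4+o(1))\log\lambda$ and $X=O(\lambda^{-1/2}\log\lambda)$. Let $J^\gamma=\{j:m_j\ge\lambda^{-\gamma}\}$ and $S(\gamma)=\sum_{j\in J^\gamma}\sqrt{m_j}$. Then
$$|J^\gamma|\le\lambda^{\gamma/2}S,\qquad\sum_{j\notin J^\gamma}m_j\le\lambda^{-\gamma/2}S. \tag{11}$$
We apply Lemma 2 twice. Each time, the penalty term on its left side is $O(1)$.

- With $(J_1,J_2,J_3)=(\emptyset,J^\gamma,J\setminus J^\gamma)$ and $M=\lambda^{\gamma/2}/\log\lambda$, we get $S(\gamma)\ge(\gamma A/4-o(1))\log\lambda$.
- With $(J_1,J_2,J_3)=(J^\gamma,J\setminus J^\gamma,\emptyset)$ and $M=\sqrt\lambda/\log\lambda$, we get $S-S(\gamma)\ge((1-\gamma)A/4-o(1))\log\lambda$.

The upper bound on $S$ forces asymptotic equality in both, so $S(\gamma)/S\to\gamma$. For $0<\gamma'<\gamma$, we then have $|J^\gamma|\ge\lambda^{\gamma'/2}(S(\gamma)-S(\gamma'))\ge\lambda^{\gamma'/2}$ for large $\lambda$. Together with (11), this gives the count. ∎

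### Proof of Proposition 4

(a) Since $A>0$, we have $K>0$. So every $m_j\ge c/|J|$, and $S\ge c\sqrt{|J|}$. Take a cell $B$ with $\rho_B>0$ from the proof of Lemma 2. The windows in $B$ that contain no station have area at least $|B|^2/(2|J|+2)$, so $X\ge c/|J|$. Hence
$$Z-\lambda K\ge c\big(\lambda/|J|+\sqrt{\lambda|J|}\big)\ge c\lambda^{2/3}.$$

(b) Since $A>0$, Assumption 1 gives $p$, $k\ge1$, $o_0$, and $\delta\in(0,1/4)$ such that $\phi_p\ge c$ on the open square of half-side $\delta$ around $(o_0,o_0+k+1)$. Consider the trips in this square with $d-o\le k+1$. Their first windows range over all closed subintervals of $(o_0+1-\delta,\,o_0+1+\delta)$.

All these trips contain the subpath $[o_0+\frac12,o_0+\frac32]$, and a lean one makes only its first stop there. So such a trip can be lean only if its first window contains the station designated for that subpath. The windows that miss any given point have area at least $\delta^2$. Thus $X\ge c\delta^2$. ∎

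### Proof of Proposition 5

For the lower bound, fix $\mathbb P\in\mathbb F$. Because $K$ is linear, every design has expected cost at least
$$\lambda K(\mu)+E_{\mathbb P}\big[Z^*(\lambda;\xi)-\lambda K(\xi)\big].$$
The integrand is nonnegative, and it is measurable as an infimum of continuous functions of $\xi$. Divide it by $\sqrt\lambda\log\lambda$, apply Fatou's lemma and Proposition 1, and take the supremum over $\mathbb P$.

For the upper bound, let $\bar\xi_l$ bound $\xi_l$, and let $\rho^l$ be the density (1) for $\phi^l$. Then
$$A^+(\delta;\xi)-A(\xi)\le\int_G\Big(\sum_l\bar\xi_l\,(\rho^{l,+}_\delta-\rho^l)\Big)^{1/2}.$$
The right side does not depend on $\xi$ and tends to 0 with $\delta$. The norm $\|\phi\|_\infty$ is also uniformly bounded. By Lemma 4, the upper bound in (3) thus holds uniformly in $\xi$ for the designs of Proposition 1. Taking expectations completes the proof. ∎

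## References

Ai W, Cheng H, Qi W (2025) Optimizing urban electric vehicle charging and battery swapping infrastructure: A location-inventory-grid model. arXiv:2511.14308.

Atamtürk A, Berenguer G, Shen Z-JM (2012) A conic integer programming approach to stochastic joint location-inventory problems. *Oper. Res.* 60(2):366–381.

Avci B, Girotra K, Netessine S (2015) Electric vehicles with a battery switching station: Adoption and environmental impact. *Management Sci.* 61(4):772–794.

Bohman H (1963) Two inequalities for Poisson distributions. *Skand. Aktuarietidskr.* 46:47–52.

Broder AZ (1997) On the resemblance and containment of documents. *Proc. Compression and Complexity of Sequences* (IEEE), 21–29.

Eppen GD (1979) Effects of centralization on expected costs in a multi-location newsboy problem. *Management Sci.* 25(5):498–501.

Hsu W-T (2012) Central place theory and city size distribution. *Econom. J.* 122(563):903–932.

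Hsu W-T, Holmes TJ, Morgan F (2014) Optimal city hierarchy: A dynamic programming approach to central place theory. *J. Econom. Theory* 154:245–273.

Kuby M, Lim S (2005) The flow-refueling location problem for alternative-fuel vehicles. *Socio-Econom. Planning Sci.* 39(2):125–145.

Mak H-Y, Rong Y, Shen Z-JM (2013) Infrastructure planning for electric vehicles with battery swapping. *Management Sci.* 59(7):1557–1575.

Ornstein DS, Weiss B (1980) Ergodic theory of amenable group actions. I: The Rohlin lemma. *Bull. Amer. Math. Soc.* 2(1):161–164.

Qi W, Zhang Y, Zhang N (2023) Scaling up electric-vehicle battery swapping services in cities: A joint location and repairable-inventory model. *Management Sci.* 69(11):6855–6875.

Shen Z-JM, Coullard C, Daskin MS (2003) A joint location-inventory model. *Transportation Sci.* 37(1):40–55.

Sloothaak F, Cruise J, Shneer S, Vlasiou M, Zwart B (2021) Complete resource pooling of a load-balancing policy for a network of battery swapping stations. *Queueing Systems* 99:65–120.

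Topsøe F (2001) Bounds for entropy and divergence for distributions over a two-element set. *J. Inequal. Pure Appl. Math.* 2(2):Article 25.

Vaishampayan VA (2017) Communication complexity of $\min(X_1,X_2)$ with an application to the nearest lattice point problem. arXiv:1711.04714.

Xu Y, Klibi W, Montreuil B (2026) Designing battery swapping and charging networks for electric freight transport under demand uncertainty. arXiv:2610.39652.
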